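# Limits of Semidefinite Programming for Minimax Regret Least Squares Under Bounded Channel Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a deterministic signal observed through a finite impulse response channel whose taps are known up to an error of bounded Euclidean norm. The regret of an estimate is its squared residual minus that of the least squares (LS) solution for the true channel. Vanli, Donmez and Kozat replaced the second term by its first order Taylor polynomial, obtained a semidefinite program (SDP) for the worst-case regret, and suggested higher orders for larger errors. We show how far this approach can be taken, for both real and complex data. Order two still gives an SDP. For every order from three on, and a suitable set of ten uncertain taps, the sublevel sets of the worst-case regret have no semidefinite representation of size bounded in terms of the dimensions. When all taps are uncertain and the dimensions are large enough, sublevel sets of the exact worst-case regret have no semidefinite representation of any size, already for an ideal nominal channel and a suitably placed unit impulse as output. Finally, with all taps uncertain, it is NP-hard to minimize the exact worst-case regret, or its approximation of any order at least 14, to exponentially small error.

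## 1. Introduction

This paper concerns the recovery of a signal from the output of a finite impulse response channel, given only an estimate of the channel and a bound on its error. The data matrix is then an uncertain convolution matrix. The usual robust approach minimizes the worst-case residual [2, 3]. For tap errors in a Euclidean ball, this is an SDP [2].

The worst-case residual may be determined by channels under which no estimate fits the data well. Vanli, Donmez and Kozat [1], building on [4], therefore minimize the worst-case regret. To obtain an SDP, they linearize the residual of the LS solution that serves as the benchmark. They remark that higher order expansions can be used for larger perturbations, and they test their structured estimator on convolution matrices.

The order matters even for small perturbations. For a small error bound $\delta$, the minimax regret is $O(\delta^2)$, and the term discarded by linearization is in general of order $\delta^2$ as well. We therefore ask how many orders can be kept, and whether the expansion can be avoided.

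Earlier work does not appear to decide this. Eldar, Ben-Tal and Nemirovski [5] treat a different regret, based on the mean squared error with a known data matrix. Nietert and Kuhn [6] recently gave an exact convex reformulation of minimax regret regression over a Wasserstein ball, where the perturbation is unstructured. NP-hardness is known for the worst-case residual under linear-fractional perturbations [2], and for minimax regret under ellipsoidal uncertainty when the decisions are discrete [7]. Our problem has unconstrained continuous decisions, a single ball, and a fixed matrix structure, so there are no free matrices in which to encode a hard instance. Scheiderer [8] found the first convex semialgebraic sets without semidefinite representations. We use his theorem together with the factorization method of [9, 10].

Our contributions are as follows.

*i)* The second order regret is an SDP, but from order three on no SDP of size bounded in terms of the dimensions describes the sublevel sets. The example has ten uncertain taps, with the others known. Hence the structured SDP of [1], without output perturbations, extends by exactly one order.

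*ii)* With all taps uncertain, we give an explicit instance whose exact regret has no semidefinite representation of any size.

*iii)* With all taps uncertain, minimizing the worst-case regret to exponentially small error is NP-hard. This holds for the exact regret and for every order at least 14, even when all admissible data matrices are nearly isometric.

Section 2 describes the problem. Sections 3, 4 and 5 prove these three results, and Section 6 concludes.

## 2. System Overview

### 2.1. Notation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and all results hold for both. Vectors are identified with polynomials in $t$, so that convolution is multiplication. The coefficient of $t^j$ in $u$ is $[t^j]u$. Norms and inner products are those of coefficient vectors, or equivalently those of $L^2$ of the unit circle. The Laurent polynomial that equals the conjugate of $u$ on the circle is $\bar u$, and $|u|^2=u\bar u$.

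A *Toeplitz form* is a function $g\mapsto g^H\mathbf Tg$, where $\mathbf T$ is a Hermitian Toeplitz matrix over $\mathbb K$. Examples are $\|gx\|^2$ for fixed $x$, and $|g(z)|^2$ for fixed $z$ with $|z|=1$. Symbols introduced in Sections 3–5 are local to their section.

### 2.2. Problem Description

The signal $x$ has degree less than $n$, the channel estimate $h$ has degree at most $d$, and the output $y$ has degree less than $m=n+d$. Given a set $\mathcal T\subseteq\{0,\dots,d\}$ of uncertain taps, the true channel lies in
$$\mathcal B=\Big\{h+\sum_{i\in\mathcal T}\alpha_it^i:\ \|\alpha\|\le\delta\Big\}.$$
We assume $0\notin\mathcal B$, so the $m\times n$ convolution matrix $\mathbf H_g$ of every $g\in\mathcal B$ has full column rank. This is the structured model of [1], with shift matrices as generators and no output perturbation.

The benchmark is $f(g)=\min_{\deg w<n}\|y-gw\|^2$. Let $f_k$ be its Taylor polynomial of order $k$ at $h$, in the real coordinates of $\alpha$, and let $f_\infty=f$. Define
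$$\mathcal R_k(x,g)=\|y-gx\|^2-f_k(g),\qquad \Phi_k(x)=\max_{g\in\mathcal B}\mathcal R_k(x,g),\qquad \mathcal C_k(\gamma)=\{x:\Phi_k(x)\le\gamma\}.$$
We omit the subscript when $k=\infty$. The estimator of [1] minimizes $\Phi_1$.

A *semidefinite representation of size $N$* expresses a set as a projection of the solution set of a real $N\times N$ linear matrix inequality (LMI). We write $\operatorname{size}(\mathcal C)$ for the least such $N$, and $\infty$ if there is none. The coefficients may depend on the data and on $\gamma$ in any way. The SDP in [1] represents $\mathcal C_1(\gamma)$ with a size that depends only on the dimensions.

Our lower bounds on size use the following consequence of [8], which is proved in Appendix A.

**Proposition 1.** *Let $\mathcal P$ be the cone of nonnegative polynomials on $\mathbb R^\sigma$ of degree at most $e$, where $e=4$, $\sigma\ge3$ or $e=6$, $\sigma\ge2$. Let $\mathcal C^\tau$, $\tau>0$, be convex sets. Suppose that each $P\in\mathcal P$ is assigned points $x_P^\tau\in\mathcal C^\tau$, and each $s\in\mathbb R^\sigma$ is assigned affine functions $\ell_s^\tau\ge0$ on $\mathcal C^\tau$, in each case for all small enough $\tau$. If $\ell_s^\tau(x_P^\tau)\to P(s)$ as $\tau\to0$ for every $P$ and $s$, then $\operatorname{size}(\mathcal C^\tau)\to\infty$.*

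Our affine functions will be positive multiples of
$$x\mapsto\gamma-\mathcal R_k(x,g)+\|g(x-x^0)\|^2,\tag{1}$$
with $g\in\mathcal B$ and $x^0$ fixed. The quadratic terms in (1) cancel, and (1) is nonnegative on $\mathcal C_k(\gamma)$.

## 3. Taylor Approximations of the Regret

We begin with the positive result, which uses the same S-procedure as [1, 2]. Let $u$ collect the real coordinates of $\alpha/\delta$. The real coordinates of $y-gx$ are $r(x)-\mathbf G(x)u$, where $r$ and $\mathbf G$ are affine. For $k\le2$, write $f_k=f(h)+2c^Tu+u^T\mathbf Fu$ with $\mathbf F$ symmetric.

**Theorem 1.** *For $k\le2$, we have $\Phi_k(x)\le\gamma$ if and only if there is $\tau\ge0$ with*
$$\begin{bmatrix}\gamma+f(h)-\tau&c^T&r(x)^T\\ c&\mathbf F+\tau\mathbf I&-\mathbf G(x)^T\\ r(x)&-\mathbf G(x)&\mathbf I\end{bmatrix}\succeq0 .$$

*Proof.* By the S-lemma [11], a real quadratic function is nonnegative on the unit ball if and only if it dominates $\tau(1-\|u\|^2)$ everywhere for some $\tau\ge0$. Apply this to $\gamma-\mathcal R_k$ and take a Schur complement. ∎

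We now construct the example for $k\ge3$. Identify $\mathbb R^{10}$ isometrically with the symmetric $4\times4$ matrices. Let $C(\mathbf A)=\operatorname{Tr}\mathbf A^3$, extended to $\mathbb C^{10}$ as a polynomial, and let $\mathcal V=\{zz^T:z\in\mathbb R^4,\ \|z\|=1\}$. On the real unit ball,
$$1-C(\mathbf A)\ge\tfrac14\operatorname{dist}(\mathbf A,\mathcal V)^2.\tag{2}$$
Indeed, if $\lambda$ is the largest eigenvalue of $\mathbf A$, then $C(\mathbf A)\le\max(\lambda,0)$ and the squared distance is at most $2-2\lambda\le4$.

Take $h=1$ and uncertain delays $d_i=10\cdot4^{10}+4^i$, $1\le i\le10$. Put $d=d_{10}$, $n=6d$ and $\Delta=\sum_i\alpha_it^{d_i}$. All delays lie in $(0.9d,d]$, and a sum of two or of three delays determines its summands. Hence there are real polynomials $y_2$ and $y_3$, supported on the exponents $n-d_i-d_j$ and $n-d_i-d_j-d_l$ respectively, such that
$$2[t^n]\,y_2\Delta^2=-\sum_i\alpha_i^2,\qquad 2[t^n]\,y_3\Delta^3=C(\alpha).$$
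Let $y_\star=t^n+y_2+y_3$ and $y=\delta^{-2}+y_\star$.

**Lemma 1.** *For each $k\in\{3,4,\dots,\infty\}$, uniformly on $\mathcal B$ as $\delta\to0$,*
$$f_k(g)=1-2\|\operatorname{Re}\alpha\|^2-\operatorname{Re}C(\alpha)+O(\delta^4).$$

*Proof.* Multiply the identity $1-(-\Delta)^l=g\sum_{i<l}(-\Delta)^i$ by $y_2$, $y_3$ and $\delta^{-2}$, with $l=2,3,6$ respectively. Each cofactor of $g$ has degree less than $n$. Thus, modulo the range of $\mathbf H_g$,
$$y\equiv t^n+y_2\Delta^2-y_3\Delta^3+\delta^{-2}\Delta^6 .$$
The last term adds $\delta^{-2}F_1+\delta^{-4}F_2$ to $f$, where $F_1$ and $F_2$ are fixed analytic functions of $\alpha$ vanishing to orders at least 6 and 12. Its contribution to $f_k$ is therefore $O(\delta^4)$.

Let $\mathbf P_g$ be the projection onto the orthogonal complement of the range, and let $v=\mathbf H_g^Ht^n=\sum_i\bar\alpha_it^{n-d_i}$. The support of $v$ is disjoint from those of $\Delta v$ and $y_2\Delta^2$. Expanding $(\mathbf H_g^H\mathbf H_g)^{-1}$ about the identity gives
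$$\mathbf P_gt^n=t^n-v+O(\|\alpha\|^2),\qquad \|\mathbf P_gt^n\|^2=1-\|\alpha\|^2+O(\|\alpha\|^4).$$
The remaining part of $f$ is consequently
$$1-\|\alpha\|^2+2\operatorname{Re}\,[t^n](y_2\Delta^2-y_3\Delta^3)+O(\|\alpha\|^4).$$
The claim follows from $\|\alpha\|^2+\operatorname{Re}\sum_i\alpha_i^2=2\|\operatorname{Re}\alpha\|^2$. ∎

**Theorem 2.** *For these instances, whose dimensions and ten uncertain taps are fixed, there are levels $\gamma_\delta$ such that $\operatorname{size}(\mathcal C_k(\gamma_\delta))\to\infty$ as $\delta\to0$, for every $k\in\{3,4,\dots,\infty\}$.*

*Proof.* Let $P\ge0$ have degree at most 4 on $\mathbb R^3$, and let $\hat P$ be its homogenization of degree 4. Every quartic monomial other than $z_i^4$ is a multiple of a product of two distinct coordinates of $zz^T$. On the unit sphere, $z_i^4=z_i^2-\sum_{j\ne i}z_i^2z_j^2$. Hence some function
$$Q(u)=\sum_ib_i\operatorname{Re}u_i+\sum_{i<j}b_{ij}\operatorname{Re}(\bar u_iu_j)$$
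with real coefficients satisfies $Q(zz^T)=\hat P(z)$ on $\mathcal V$.

Write $\alpha=\delta u$ and $x^0=\delta^{-2}$. For $\deg\xi\le d$,
$$\|y-g(x^0+\xi)\|^2=\|y_\star\|^2+\delta^{-2}\|u\|^2+2\delta^{-2}\operatorname{Re}\langle\Delta,g\xi\rangle+\|g\xi\|^2 .$$
The quantity $\operatorname{Re}\langle\Delta,g\xi\rangle$ equals $\operatorname{Re}\alpha_i$ for $\xi=t^{d_i}$, and equals $\operatorname{Re}(\bar\alpha_i\alpha_j)$ for $\xi=t^{d_j-d_i}$, $i<j$. We can therefore choose $\xi=O(\delta^{7/2})$ so that the third term is $-\delta^{7/2}Q(u)$. Put $x_P=x^0+\xi$ and
$$\gamma_\delta=\|y_\star\|^2-1+\delta^{-2}+2\delta^2+\delta^3+\delta^{15/4}.$$
By Lemma 1,
$$\begin{aligned}\gamma_\delta-\mathcal R_k(x_P,g)={}&\delta^{-2}(1-\|u\|^2)+2\delta^2(1-\|\operatorname{Re}u\|^2)+\delta^3(1-\operatorname{Re}C(u))\\&+\delta^{7/2}Q(u)+\delta^{15/4}+O(\delta^4).\end{aligned}\tag{3}$$

Let $\rho=\operatorname{dist}(u,\mathcal V)$. We have $\operatorname{Re}C(u)=C(\operatorname{Re}u)+O(\|\operatorname{Im}u\|^2)$ and $\|\operatorname{Im}u\|^2\le1-\|\operatorname{Re}u\|^2$. By (2), the first three terms of (3) sum to at least $\delta^3\rho^2/4$ for small $\delta$. Since $Q(u)\ge-O(\rho)$, the first four sum to at least $-O(\delta^4)$. Thus $x_P\in\mathcal C_k(\gamma_\delta)$ for small $\delta$.

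Given $s\in\mathbb R^3$, take $z=(1,s)/\sqrt{1+\|s\|^2}$ and $u=zz^T$. The first three terms of (3) vanish. The value of (1) at $x_P$, multiplied by $\delta^{-7/2}(1+\|s\|^2)^2$, therefore tends to $P(s)$. Proposition 1 completes the proof. ∎

## 4. Exact Regret When All Taps Are Uncertain

From now on $\mathcal T=\{0,\dots,d\}$, so we can no longer choose the delays. Instead, we find a surface of channels on which $f$ vanishes to high order.

Let $q=153$. Put $D=2$ if $\mathbb K=\mathbb R$ and $D=1$ if $\mathbb K=\mathbb C$, and let $r=q+D$. The instance is
$$d\ge1240,\qquad n\ge3d,\qquad h=1,\qquad y=t^j,\quad j=n-1-r.\tag{4}$$
In particular, $d\ge8r$ and $j>2d$. Fix $\delta\in(0,1)$ and $\gamma\in(\delta^2,1)$, and put $c=1+\delta$.

Let $\omega$ have modulus one and not be a root of unity. The polynomial $b=\prod_{i=-76}^{76}(1-\omega^it)$ is real, has the $q$ simple roots $\omega^i$, and satisfies $\bar b=-t^{-q}b$. For a polynomial $a$ over $\mathbb K$ of degree at most $D$, define
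$$g_a=c\sum_{i=0}^8(-ba)^i,\qquad\text{so that}\qquad g_a(1+ba)=c\,(1+(ba)^9).\tag{5}$$
Near $a=0$,
$$\|g_a-1\|^2=\delta^2-2\delta c\operatorname{Re}a(0)+O(\|a\|^2).\tag{6}$$
By the implicit function theorem, the small solutions of $\|g_a-1\|=\delta$ have an analytic chart $s\mapsto a_s$, with $a_0=0$ and tangent space $\{\operatorname{Re}a(0)=0\}$. Here $s\in\mathbb R^\sigma$, where $\sigma=2$ for real data and $\sigma=3$ for complex data. Write $g^s=g_{a_s}$.

On $\mathcal B$, consider the following sum of nonnegative terms:
$$G(g)=f(g)+(\delta^2-\|g-1\|^2)+\sum_{|i|\le76}|g(\omega^i)-c|^2 .$$
Taking $w=t^j(1+ba_s)/c$ in the definition of $f$ gives
$$G(g^s)=O(\|s\|^{18}).\tag{7}$$
If $G(g)=0$, then $g$ divides $t^j$. Since $g(0)\ne0$, the channel is constant, and hence equal to $c$. So $c$ is the only zero of the continuous function $G$.

**Lemma 2.** *For $g\in\mathcal B$ near $c$ there is $s$, tending to $0$ as $g\to c$, such that $\|g-g^s\|=O(\sqrt{G(g)}+\|s\|^9)$.*

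*Proof.* Put $\rho=\sqrt{G(g)}$. The LS solution $w$ for $g$ satisfies $gw=t^j+O(\rho)$. Solving successively for its first $j$ coefficients shows that they are $O(\rho)$. Hence $w=t^jw_1+O(\rho)$, where $\deg w_1\le r$ and $gw_1=1+O(\rho)$. In particular, $cw_1\to1$ as $g\to c$.

Since $g(\omega^i)=c+O(\rho)$, the polynomial $cw_1-1$ is $O(\rho)$ at the roots of $b$. Division by $b$ gives $cw_1=1+ba+O(\rho)$, with $\deg a\le D$ and $a\to0$. Thus $g(1+ba)=c+O(\rho)$. Subtracting (5), and using $|1+ba|\ge1/2$ on the circle, we obtain
$$g-g_a=O(\rho+\|a\|^9).$$
It follows that $\|g_a-1\|^2-\delta^2=O(\rho+\|a\|^9)$. By (6), a change of this order in $\operatorname{Re}a(0)$ takes $a$ to some $a_s$. Then $\|a\|=O(\|s\|+\rho)$, and the claim follows. ∎

**Lemma 3.** *For every real polynomial $P$ of degree at most 8 on $\mathbb R^\sigma$, there is a Toeplitz form $L$ with $L(g^s)=P(s)+O(\|s\|^9)$.*

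*Proof.* Suppose not. Then a nonzero linear functional $\Lambda$ of the Taylor coefficients of order at most 8 annihilates $s\mapsto|g^s(z)|^2$ for every $|z|=1$. Extend $\Lambda$ complex linearly. Using (5) and $\bar b=-t^{-q}b$, we get
$$\sum_{N=0}^8b(z)^NE_N(z)=0,\qquad E_N(z)=\sum_{l=0}^N(-1)^{N-l}z^{-ql}\,\Lambda\Big(a_s(z)^{N-l}\,\overline{a_s(z)}^{\,l}\Big).$$
The summands of $E_N$ are Laurent polynomials with disjoint supports, each with at most $DN+1\le17$ terms. Hence $E_N$ has at most $9\cdot17=q$ terms.

The first nonzero $E_N$, if there were one, would be divisible by $b$ and would vanish at $q$ consecutive powers of $\omega$. This is impossible, because these conditions contain a nonsingular Vandermonde system in its coefficients. So every summand of every $E_N$ is zero. Therefore $\Lambda$ annihilates $(\operatorname{Re}\lambda a_s(z))^N$ for all $\lambda\in\mathbb C$, $|z|=1$ and $N\le8$.

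The linear parts of the functions $s\mapsto\operatorname{Re}\lambda a_s(z)$ contain an open set of linear forms. For real data, the tangent vectors are $v_1t+v_2t^2$, and $z=\sqrt{-1}$ gives all forms. For complex data, they are $\sqrt{-1}\,v_0+v_1t$ with $v_0$ real. The coefficients $(-\operatorname{Im}\lambda,\lambda z)$ then fill the set $\{(\theta,\zeta)\in\mathbb R\times\mathbb C:|\theta|\le|\zeta|\}$.

Let $N$ be the largest degree on which $\Lambda$ is nonzero. Then $\Lambda$ annihilates the $N$th powers of an open set of linear forms. These powers span all forms of degree $N$, a contradiction. ∎

Let $\mathcal E$ be the space of sums of a constant, a real linear form and a Toeplitz form in $g$.

**Lemma 4.** *For small $E\in\mathcal E$ there is an estimate $x(E)$, depending smoothly on $E$, such that for all $g$,*
$$\gamma-\|y-g\,x(E)\|^2=\lambda_E\,(\delta^2-\|g-1\|^2)+E(g),\qquad\lambda_E=\frac{1-\gamma+E(0)}{1-\delta^2}.$$

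*Proof.* Let $\lambda=\lambda_0\in(0,1)$. The estimate $x(0)=\sqrt{\lambda-\lambda^2}+\lambda t^j$ has squared residual $1-\lambda+\lambda\|g-1\|^2$, as required for $E=0$.

Consider the map that sends $x$ to the function $g\mapsto\|y-gx\|^2$. Its values are elements of $\mathcal E$ that equal 1 at $g=0$. Its derivative at $x(0)$ in the direction $\xi$ is
$$-2\operatorname{Re}\,[t^j]g\xi+2\operatorname{Re}\langle g\,x(0),g\xi\rangle .$$
For $\deg\xi\le d$, this is $2\sqrt{\lambda-\lambda^2}\operatorname{Re}\langle g,g\xi\rangle$, which ranges over all Toeplitz forms. The coefficients of $t^{j-d},\dots,t^j$ in $\xi$ give all linear forms, modulo Toeplitz forms. Hence the map is a submersion at $x(0)$ and has a smooth local right inverse. The choice of $\lambda_E$ makes the required residual function equal 1 at $g=0$, so this inverse applies. ∎

**Theorem 3.** *For the instance (4) with all taps uncertain, every $\delta\in(0,1)$ and every $\gamma\in(\delta^2,1)$, the set $\mathcal C(\gamma)$ has no semidefinite representation.*

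*Proof.* Fix a small $\nu>0$, and put $E_0=\nu\sum_{|i|\le76}|g(\omega^i)-c|^2$ and $x^0=x(E_0)$. For all small $E\in\mathcal E$ we have $\nu\le\lambda_{E_0+E}\le1$. Lemma 4 then gives, on $\mathcal B$,
$$\nu G(g)+E(g)\le\gamma-\mathcal R(x(E_0+E),g)\le G(g)+E(g).\tag{8}$$

Let $P\ge0$ have degree at most 6 on $\mathbb R^\sigma$. By Lemma 3, there are Toeplitz forms $L_\tau$, bounded for $0<\tau\le1$, such that
$$L_\tau(g^s)=\tau^6P(s/\tau)+\|s\|^8+O(\|s\|^9)$$
uniformly in $\tau$. By Lemma 2, there is $A$ with $L_\tau\ge-A\sqrt G$ near $c$, where neither $A$ nor the neighborhood depends on $\tau$. Outside this neighborhood $G$ is bounded away from zero. After increasing $A$, the inequality holds on all of $\mathcal B$.

Take $E=\tau^7L_\tau+A^2\tau^{14}/(4\nu)$ and $x_P^\tau=x(E_0+E)$. Completing the square shows that $\nu G+E\ge0$. By (8), $x_P^\tau\in\mathcal C(\gamma)$ for small $\tau$. Moreover, $\|x_P^\tau-x^0\|=O(\tau^7)$.

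For fixed $s$, use (1) with the channel $g^{\tau s}$. By (7) and (8), its value at $x_P^\tau$ is $\tau^{13}P(s)+O(\tau^{14})$. Divide by $\tau^{13}$ and apply Proposition 1 to the constant family $\mathcal C^\tau=\mathcal C(\gamma)$. This gives $\operatorname{size}(\mathcal C(\gamma))=\infty$. ∎

**Remark 1.** The minimax regret of (4) is $\delta^2$. The estimate $t^j$ attains it, and the two channels $1\pm\delta$ show that no estimate does better. Also $\Phi(0)=1$. Theorem 3 thus covers every level strictly between the optimum and the regret of the zero estimate. We have not optimized the dimensions.

## 5. Complexity of Minimax Regret Estimation

Theorem 3 leaves room for methods that find the minimizer without describing its sublevel sets. We now give a reduction from PARTITION [12]: given positive integers $a_1,\dots,a_d$, $d\ge2$, decide whether $\sum_is_ia_i=0$ for some $s\in\{\pm1\}^d$. We first encode the question in a mixture of power spectra. Hardness of prescribed second moments goes back to correlation polytopes [13]. We then build an instance whose least favorable channel distribution must have approximately this spectrum.

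Let $\ell$ be the input length and $\eta$ a small parameter. In this section, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\eta$ and lie between $2^{-\mathrm{poly}(\ell)}$ and $2^{\mathrm{poly}(\ell)}$. The estimates hold for all $\eta\le2^{-\mathrm{poly}(\ell)}$. This is because the constants come from coefficient bounds, nonzero rationals and inverses of rational matrices, all of polynomial bit length. We may thus take $\eta=2^{-\ell^c}$ for a large absolute constant $c$.

### 5.1. Mixtures of Power Spectra

Put
$$\zeta_i=\frac{i}{100d^2}\ \ (1\le i\le d),\qquad\mathcal S=\{u:\deg u\le d,\ u(1)=0,\ \|u\|^2=2\}.$$
Let $L_i$ be the polynomial of degree $d$ that equals 1 at $\zeta_i$ and vanishes at 1 and at the other $\zeta_l$. The polynomials $e_0=1-t^d$ and $e_i=\sqrt2L_i/\|L_i\|$ lie in $\mathcal S$. The number $c_i=\langle e_0,L_i\rangle=L_i(0)-[t^d]L_i$ is nonzero, since the product of the roots of $L_i$ has modulus less than one. Define
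$$b_i^\pm=1-\zeta_i^d\pm\eta a_i/c_i,\qquad\phi_i(z)=\big(z^2-e_i(\zeta_i)^2\big)\big(z^2-(b_i^+)^2\big)\big(z^2-(b_i^-)^2\big),$$
$$F(u)=\sum_{i=1}^d|u(\zeta_i)\,\phi_i(u(\zeta_i))|^2,\qquad V=\frac12|e_0|^2+\frac1{2d}\sum_{i=1}^d|e_i|^2 .$$
Both $\phi_i$ and $V$ have rational coefficients. The function $F$ is even and vanishes at $e_1,\dots,e_d$. For a sign vector $s$, the polynomial $u_s=\sum_ib_i^{s_i}L_i=e_0+O(\eta)$ satisfies
$$\|u_s\|^2=2+2\eta\sum_is_ia_i+O(\eta^2).\tag{9}$$

**Lemma 5.** *(a) If a partition exists, some distribution on the real points of $\mathcal S$ has $\mathbb E|u|^2=V$, $\mathbb EF(u)=O(\eta^6)$ and $\Pr(u=e_1)\ge1/(4d)$.*

*(b) Otherwise, every distribution on $\mathcal S$ with $\|\mathbb E|u|^2-V\|\le0.01$ has $\mathbb EF(u)=\Omega(\eta^4)$.*

*Proof.* (a) For a partition $s$, (9) gives $\hat u=\sqrt2u_s/\|u_s\|=u_s+O(\eta^2)$. Since $b_i^+-b_i^-=O(\eta)$, we get $F(\hat u)=O(\eta^6)$.

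The spectra $|e_1|^2,\dots,|e_d|^2$ are linearly independent, because $e_i(t)e_i(1/t)$ is nonzero at $\zeta_l$ exactly when $l=i$. They thus form a basis of the real symmetric Laurent polynomials of degree at most $d$ that vanish at 1. Hence $|\hat u|^2-|e_0|^2=\sum_i\theta_i|e_i|^2$ with $\theta_i=O(\eta)$. Comparing constant coefficients gives $\sum_i\theta_i=0$. Assign probability $1/2$ to $\hat u$ and $1/(2d)-\theta_i/2$ to $e_i$.

(b) On $\mathcal S$ we have $|u(\zeta_i)-u(0)|\le0.01$. Hence $|e_i(0)|\le0.01$ and $|e_i(\zeta_i)|\le0.02$ for $i\ge1$. It follows that $[t^d]\,\mathbb E|u|^2$ has modulus at least $0.48$. The coefficient $[t^d]|u|^2=\overline{u(0)}\,[t^d]u$ has modulus at most 1, and at most $0.15$ when $|u(0)|<0.1$. Therefore $|u(0)|\ge0.1$ with probability at least $0.3$.

Consider such a $u$. Since $F$ is even, we may assume $\operatorname{Re}u(0)\ge0$. Then $u(\zeta_i)$ is at distance at least $0.07$ from $0$, $\pm e_i(\zeta_i)$ and $-b_i^\pm$. Let $b_i^{s_i}$ be the nearer of $b_i^\pm$ to $u(\zeta_i)$. The other is at distance $\Omega(\eta)$, so $F(u)=\Omega(\eta^2\|u-u_s\|^2)$. As $|\sum_is_ia_i|\ge1$, (9) gives $\|u-u_s\|=\Omega(\eta)$. ∎

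### 5.2. The Estimation Instance

Let $\epsilon=\eta^6$ and $K=2d^2+2d$. Put
$$\mu=\prod_i(t-\zeta_i),\qquad\mu^*=t^d\bar\mu,\qquad\kappa_i=\frac{\mu'(\zeta_i)}{K\zeta_i^{K-1}},\qquad v=t^d\sum_{l=1}^dt^{(l-1)(2d+1)}(1-t^l),$$
$$\Gamma(T)=\prod_{i=1}^d\Big[(1-\zeta_i^KT)\;\epsilon^6\phi_i\big(\kappa_i(T-\zeta_i^K)/\epsilon\big)\Big],\qquad x^0=v(t)\,\Gamma(t^K).$$
The factor $\Gamma(t^K)$ will place zeros of the output near the $\zeta_i$ while only rescaling the autocorrelation of $x^0$ at lags up to $d$. The coefficients of $\Gamma$ are $O(1)$, and its leading coefficient is a nonzero rational independent of $\eta$. Hence $\nu=\|\Gamma\|^2$, $\lambda=(2d+1)\nu$ and $\|x^0\|$ are all $O(1)$ and $\Omega(1)$.

For $\deg u\le d$, the blocks of $uv$ do not overlap and $\deg uv<K$. Therefore
$$\|ux^0\|^2=\nu\sum_{l=1}^d\|(1-t^l)u\|^2=\lambda\|u\|^2-\nu|u(1)|^2.\tag{10}$$
Since $\mu^*$ divides $\Gamma(t^K)$, the quotient $\psi=x^0t^dV/\mu^*$ is a polynomial. Let $\chi$ be the real polynomial of degree at most $d$ with $\langle ux^0,\psi\rangle=\lambda\langle u,\chi\rangle$ for all such $u$. The instance and a reference level are
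$$n=\deg x^0+d+1,\qquad y=\mu x^0+\epsilon^2\psi,\qquad h=\mu+\epsilon^2\chi,$$
$$\delta^2=2\epsilon^2+\epsilon^4\|\chi\|^2,\qquad\gamma=2\lambda\epsilon^2+\epsilon^4\|\psi\|^2 .$$
These data are rational and computable in polynomial time.

Write channels as $g=\mu+\epsilon u$. Then $g\in\mathcal B$ if and only if
$$B(u):=2+2\epsilon\operatorname{Re}\langle u,\chi\rangle-\|u\|^2\ge0 .$$
Since $\sum_i\zeta_i\le0.0075$, each such $g$ satisfies $0.99\le|g|\le1.01$ on the circle. The singular values of $\mathbf H_g$ lie in the same interval. By (10),
$$\|y-gx^0\|^2=\gamma-\epsilon^2\big(\lambda B(u)+\nu|u(1)|^2\big),$$
so $\min\Phi\le\gamma$. For any distribution on $\mathcal B$ and any $\xi$ of degree less than $n$, it follows that
$$\mathbb E\,\mathcal R(x^0+\xi,g)=\gamma-\epsilon^2\,\mathbb E\big[\lambda B+\nu|u(1)|^2\big]-\mathbb Ef-2\operatorname{Re}\langle W,\xi\rangle+\mathbb E\|g\xi\|^2,\tag{11}$$
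where, with $M=\mathbb Eu$,
$$W=\mathbb E\big[\bar g\,(y-gx^0)\big]=\epsilon^2x^0\Big(V-\mathbb E|u|^2-\frac{\bar\mu M}{\epsilon}+\frac{\epsilon V\bar M}{\bar\mu}\Big).\tag{12}$$
The polynomial $y-gx^0$ is divisible by $t^d$ and has degree less than $n$. Hence $W$ is a polynomial of degree less than $n$.

**Lemma 6.** *There are $c_-=\Omega(1)$ and $c_+=O(1)$ such that, on $\mathcal B$,*
$$c_-F(u)-O(\epsilon)\le\epsilon^{-14}f(g)\le c_+F(u)+O(\epsilon).$$
*Moreover, $|f-f_k|=O(\epsilon^{15})$ on $\mathcal B$, uniformly in $k\ge14$.*

*Proof.* The channel $g$ has $d$ simple roots
$$z_i=\zeta_i-\epsilon u(\zeta_i)/\mu'(\zeta_i)+O(\epsilon^2),$$
which are real if $g$ is real. The range of $\mathbf H_g$ consists of the polynomials of degree less than $m$ that vanish at these roots. Thus $f(g)$ is the squared norm of $(y(z_i))_i$ with respect to the inverse Gram matrix of the evaluation functionals. This Gram matrix is within $O(\epsilon)$ of the rational positive definite one for the points $\zeta_i$. So $f(g)$ lies between $\Omega(1)$ and $O(1)$ times $\sum_i|y(z_i)|^2$.

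Now $\kappa_i(z_i^K-\zeta_i^K)/\epsilon=-u(\zeta_i)+O(\epsilon)$, and $\phi_i$ is even. Therefore $x^0(z_i)=\epsilon^6(A_i\phi_i(u(\zeta_i))+O(\epsilon))$, where
$$A_i=v(\zeta_i)\prod_l(1-\zeta_l^K\zeta_i^K)\prod_{l\ne i}\kappa_l^6(\zeta_i^K-\zeta_l^K)^6>0 .$$
Also $\mu(z_i)=-\epsilon u(\zeta_i)+O(\epsilon^2)$. Hence
$$y(z_i)=-\epsilon^7\big(A_iu(\zeta_i)\phi_i(u(\zeta_i))+O(\epsilon)\big),$$
which proves the first claim.

For the second, put $\mathbf D=\mathbf H_g-\mathbf H_h=O(\epsilon)$. In the formula
$$f=\|y\|^2-y^H\mathbf H_g(\mathbf H_g^H\mathbf H_g)^{-1}\mathbf H_g^Hy,$$
replace $\mathbf H_g$ by $\mathbf H_h+z\mathbf D$ and $\mathbf H_g^H$ by $\mathbf H_h^H+z\mathbf D^H$. The result is holomorphic in $z$ and is $O(1)$ for $|z|\,\|\mathbf D\|\le0.1$. By Cauchy's estimate, the Taylor term of order $l$ is $O((10\|\mathbf D\|)^l)$. Summing over $l\ge15$ completes the proof. ∎

For a real $e\in\mathcal S$, the equation $B(\theta e)=0$ has two real roots $\theta=\pm1+O(\epsilon)$, whose product is $-1$. The distribution on these roots with mean zero therefore has $\mathbb E\theta^2=1$. We call the resulting distribution of $g=\mu+\epsilon\theta e$ the *chord distribution* of $e$.

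**Lemma 7.** *(a) If a partition exists, some distribution on $\mathcal B$ satisfies $\mathbb E\,\mathcal R(x,g)\ge\gamma-O(\epsilon^{15})$ for all $x$. It is a mixture that gives weight at least $1/(4d)$ to the chord distribution of $e_1$.*

*(b) Otherwise, $\min\Phi<\gamma-\epsilon^{14}\eta^5$.*

*Proof.* (a) Replace each point of the distribution in Lemma 5(a) by its chord distribution. Then $B(u)=0$, $u(1)=0$, $M=0$ and $\mathbb E|u|^2=V$, so $W=0$. Lemma 6 gives $\mathbb Ef=O(\epsilon^{15})$, and (11) proves the claim.

(b) Suppose not. By the minimax theorem, some distribution on $\mathcal B$ satisfies $\mathbb E\,\mathcal R(x,g)\ge\gamma-\epsilon^{14}\eta^5$ for all $x$. Taking $\xi=W$ in (11) gives
$$\epsilon^2\,\mathbb E\big[\lambda B+\nu|u(1)|^2\big]+\mathbb Ef+\tfrac12\|W\|^2\le\epsilon^{14}\eta^5.\tag{13}$$
Thus $W=O(\epsilon^7)$ and $M(1)=O(\epsilon^6)$.

Any two polynomials satisfy $\|PQ\|\ge2^{-\deg P-\deg Q}\|P\|\|Q\|$, by the standard bounds for the Mahler measure [14]. Applying this to (12) multiplied by $\bar\mu$ shows that the bracket in (12) is $O(\epsilon^5)$. Hence
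$$V-\mathbb E|u|^2-\bar\mu M/\epsilon=O(\epsilon).\tag{14}$$
Taking imaginary parts on the circle gives $\operatorname{Im}(\bar\mu M)=O(\epsilon^2)$.

The real linear map $M\mapsto(\operatorname{Im}(\bar\mu M),M(1))$ is injective on polynomials of degree at most $d$. Indeed, $\operatorname{Im}(\bar\mu M)=0$ means $\mu^*M=\mu\,t^d\bar M$. Since $\mu$ and $\mu^*$ are coprime, $M$ is then a scalar multiple of $\mu$, and $\mu(1)\ne0$. The map has a rational matrix, so $M=O(\epsilon^2)$. By (14), $\mathbb E|u|^2=V+O(\epsilon)$.

Finally, $\operatorname{dist}(u,\mathcal S)=O(|u(1)|+B(u)+\epsilon)$, which has expectation $O(\epsilon)$ by (13). Replacing $u$ by a nearest point of $\mathcal S$ changes $\mathbb E|u|^2$ and $\mathbb EF$ by $O(\epsilon)$. Lemma 5(b) gives $\mathbb EF=\Omega(\eta^4)$, and Lemma 6 gives $\mathbb Ef=\Omega(\epsilon^{14}\eta^4)$. This contradicts (13). ∎

**Theorem 4.** *Let all taps be uncertain, and fix $k\in\{14,15,\dots,\infty\}$. Unless $\mathrm P=\mathrm{NP}$, no algorithm takes rational $h,y,\delta^2$ and a tolerance $\varepsilon_0>0$ and returns $\hat x$ with $\Phi_k(\hat x)\le\min\Phi_k+\varepsilon_0$ in time polynomial in the input length and $\log(1/\varepsilon_0)$. This remains true if the singular values of every $\mathbf H_g$, $g\in\mathcal B$, lie in $[0.99,1.01]$.*

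*Proof.* Run such an algorithm on the instance above with $\varepsilon_0=\epsilon^{15}$. By Lemma 6, $\Phi(\hat x)\le\min\Phi+O(\epsilon^{15})$. Compute the rational number
$$J=\|y-\mu\hat x\|^2+\epsilon^2\|e_1\hat x\|^2 .$$
This is the mean squared residual of $\hat x$ under the chord distribution of $e_1$. Since $F(e_1)=0$, Lemma 6 shows that it differs from the mean regret under that distribution by $O(\epsilon^{15})$.

If there is no partition, Lemma 7(b) gives $J\le\gamma-\epsilon^{14}\eta^5+O(\epsilon^{15})$.

If there is a partition, use the distribution of Lemma 7(a). The regret of $\hat x$ is at most $\gamma+O(\epsilon^{15})$ everywhere and at least $\gamma-O(\epsilon^{15})$ on average. Its mean on a component of weight at least $1/(4d)$ is therefore at least $\gamma-O(\epsilon^{15})$. Thus $J\ge\gamma-O(\epsilon^{15})$.

Since $\epsilon^{15}=\epsilon^{14}\eta^6$, comparing $J$ with $\gamma-\epsilon^{14}\eta^5/2$ decides PARTITION. ∎

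**Remark 2.** The exact regret is the squared norm of the projection of $y-gx$ onto the range of $\mathbf H_g$. An additional unstructured output error of norm at most $\delta_Y$ therefore changes $\Phi$ to $(\sqrt\Phi+\delta_Y)^2$. Theorem 3, with the levels transformed accordingly, and the case $k=\infty$ of Theorem 4 hold for every $\delta_Y\ge0$.

**Remark 3.** The reduction uses an exponentially small tolerance. It does not exclude algorithms whose running time is polynomial in $1/\varepsilon_0$.

## 6. Conclusion

For uncertain convolution matrices, the regret SDP of [1] extends to second order. If the set of uncertain taps is arbitrary, it extends to no higher order with a size bounded in terms of the dimensions. When all taps are uncertain, the exact regret can have no semidefinite representation, and minimization to exponentially small error is NP-hard for the exact regret and for all orders at least 14. For that model, we leave open the representability of the finite orders $k\ge3$ and the complexity of orders 3 through 13.

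## Appendix A. Proof of Proposition 1

Scheiderer [8, Corollary 4.25] proved that the cone of nonnegative real forms of a given degree has no semidefinite representation whenever it differs from the cone of sums of squares. After homogenization, this applies to both choices of $\mathcal P$.

Suppose that $\operatorname{size}(\mathcal C^\tau)\le N$ along a sequence $\tau\to0$. We first factor the values of affine functions, as in [9]. Let $\mathbf A(x,z)\succeq0$ represent $\mathcal C^\tau$. Restrict $(x,z)$ to the affine hull of the feasible set, and restrict the matrices to the sum of the ranges of the feasible ones. The LMI is then strictly feasible. By SDP duality, an affine function that is nonnegative on $\mathcal C^\tau$ equals $\operatorname{Tr}(\mathbf A(x,z)\mathbf B)+b$ on this hull, with $\mathbf B\succeq0$ and $b\ge0$. Thus, for finitely many points $x_i\in\mathcal C^\tau$ and such functions $\ell_j$,
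$$\ell_j(x_i)=\operatorname{Tr}(\mathbf A_i\mathbf B_j)$$
with positive semidefinite matrices of order $N+1$.

We next bound the factors, in the spirit of [10]. Restrict to the sum of the ranges of the $\mathbf A_i$. Let $\mathbf A_*$ maximize the determinant on their convex hull. Apply a congruence to the $\mathbf A_i$, and the dual congruence to the $\mathbf B_j$, so that $\mathbf A_*=\mathbf I$. Optimality gives $\operatorname{Tr}(\mathbf A_i-\mathbf I)\le0$. Therefore
$$\operatorname{Tr}\mathbf A_i\le N+1,\qquad\operatorname{Tr}\mathbf B_j=\operatorname{Tr}(\mathbf A_*\mathbf B_j)\le\max_i\ell_j(x_i).$$
Pad the factors with zeros to restore order $N+1$.

Let $\mathcal P_1=\{P\in\mathcal P:P(s)\le(1+\|s\|^2)^3\text{ for all }s\}$. For finitely many $P\in\mathcal P_1$ and $s\in\mathbb R^\sigma$, these bounds let us pass to a convergent subsequence as $\tau\to0$. We obtain positive semidefinite matrices with
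$$P(s)=\operatorname{Tr}(\mathbf A_P\mathbf B_s),\qquad\operatorname{Tr}\mathbf A_P\le N+1,\qquad\operatorname{Tr}\mathbf B_s\le(1+\|s\|^2)^3 .$$
Each matrix ranges over a compact set, and each equation is a closed condition. By Tychonoff's theorem, the equations can be satisfied for all $P\in\mathcal P_1$ and all $s$ simultaneously. Since $\mathcal P_1$ generates $\mathcal P$ as a cone,
$$\mathcal P=\{P:\ \deg P\le e,\ \exists\,\mathbf A\succeq0\text{ with }P(s)=\operatorname{Tr}(\mathbf A\mathbf B_s)\text{ for all }s\}.$$
The equations on the right define a linear subspace of the finite dimensional space of pairs $(P,\mathbf A)$. This is a semidefinite representation of $\mathcal P$, contradicting Scheiderer's theorem. ∎

## References

[1] N. D. Vanli, M. A. Donmez, S. S. Kozat, Robust least squares methods under bounded data uncertainties, Digital Signal Processing 36 (2015) 82–92; arXiv:1311.6402.

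[2] L. El Ghaoui, H. Lebret, Robust solutions to least-squares problems with uncertain data, SIAM J. Matrix Anal. Appl. 18 (1997) 1035–1064.

[3] S. Chandrasekaran, G. H. Golub, M. Gu, A. H. Sayed, Parameter estimation in the presence of bounded data uncertainties, SIAM J. Matrix Anal. Appl. 19 (1998) 235–252.

[4] N. Kalantarova, M. A. Donmez, S. S. Kozat, A novel robust approach to least squares problems with bounded data uncertainties, arXiv:1203.4160.

[5] Y. C. Eldar, A. Ben-Tal, A. Nemirovski, Linear minimax regret estimation of deterministic parameters with bounded data uncertainties, IEEE Trans. Signal Process. 52 (2004) 2177–2188.

[6] S. Nietert, D. Kuhn, Regret-optimal Wasserstein-robust linear regression, arXiv:2610.42109.

[7] A. Chassein, M. Goerigk, Min-max regret problems with ellipsoidal uncertainty sets, arXiv:1606.01180.

[8] C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26–44; arXiv:1612.07048.

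[9] J. Gouveia, P. A. Parrilo, R. R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013) 248–264.

[10] J. Briët, D. Dadush, S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, Math. Program. 153 (2015) 179–199.

[11] I. Pólik, T. Terlaky, A survey of the S-lemma, SIAM Review 49 (2007) 371–418.

[12] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

[13] I. Pitowsky, Correlation polytopes: their geometry and complexity, Math. Program. 50 (1991) 395–414.

[14] K. Mahler, An application of Jensen's formula to polynomials, Mathematika 7 (1960) 98–100.
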